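# PROJECTIONS OF REVERSE CONVEX SETS AND THE NUMBER OF CONSTRAINTS CREATED BY ELIMINATING VARIABLES

Claude

*Autonomous unpublished manuscript*

We ask what becomes of a finite system of reverse convex constraints when some of its variables are eliminated. We show that the result is again such a system, with no differentiability or boundedness assumption. If there are $p$ constraints, linear ones included, then eliminating one variable requires exactly $\lfloor e\,(p-2)!\rfloor$ constraints in the worst case, for $p\ge4$. Eliminating a fixed number $k$ of variables requires $\exp(\Theta(p^k\log p))$ constraints in the worst case. The upper bounds hold however many variables remain, and the lower bounds hold for linear disjunctive programs in which only two remain. As consequences, a reverse convex program attains every finite infimum, its value function is a maximum of finitely many extended-valued concave functions when the data are jointly concave, and the convex hull of its feasible region is a finite Boolean combination of halfspaces.

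*Key words:* Reverse convex programs, disjunctive programming, projection, Fourier–Motzkin elimination, value functions.

## 1. Introduction

This paper concerns the elimination of variables from constraints $g\le0$ in which $g$ is concave and finite everywhere. We call the solution set of finitely many such constraints a *reverse convex set*. Hillestad and Jacobsen (1980) proved that a compact set of this kind, given by differentiable constraints, has a polytope as its convex hull. Sen and Sherali (1987) obtained a polyhedral closed convex hull for nondifferentiable constraints and unbounded subsets of the nonnegative orthant. Their motivation was that a linear disjunction is a single reverse convex constraint, however many terms it has. They also noted that the class includes zero-one and complementarity problems. Such models are routinely written with auxiliary variables. It is therefore natural to ask whether auxiliary variables enlarge the class and, if they do not, how many constraints they can save.

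The sets to be studied are

$$S=\{(x,y)\in R^n\times R^k:\ g_i(x,y)\le0,\ i\in I=\{1,\dots,p\}\},\tag{1.1}$$

$$\operatorname{proj}S=\{x\in R^n:\ (x,y)\in S\text{ for some }y\},\tag{1.2}$$

where each $g_i:R^{n+k}\to R$ is concave and $k\ge1$. Linear constraints, including any sign restrictions, are counted in $p$. We write

$$C_i=\{g_i>0\},\qquad C_B=\bigcap_{i\in B}C_i\quad(B\subseteq I),\qquad C(x)=\{y:(x,y)\in C\},$$

with $C_\emptyset$ the whole space. Each $C_i$ is open and convex. Conversely, every open convex set has the form $\{g>0\}$ with $g$ finite and concave: take one minus its gauge about an interior point, or $g=0$ for the empty set. Thus a set is reverse convex exactly when its complement is a finite union of open convex sets. Let $\rho(X)$ be the least number of reverse convex constraints defining $X$, and put

$$\varphi(p,k)=\sup\{\rho(\operatorname{proj}S):\ n\ge1,\ S\subseteq R^n\times R^k,\ \rho(S)\le p\}.\tag{1.3}$$

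It is not evident that $\operatorname{proj}S$ is even closed. We shall prove that $\varphi(p,k)$ is finite, that

$$\varphi(p,1)=\lfloor e\,(p-2)!\rfloor\qquad(p\ge4),\tag{1.4}$$

and that, for fixed $k$ and $p\to\infty$,

$$\Big(\frac1{k^k}-o(1)\Big)p^k\ln p\ \le\ \ln\varphi(p,k)\ \le\ \Big(\frac1{k!}+o(1)\Big)p^k\ln p.\tag{1.5}$$

For comparison, one Fourier–Motzkin step on $p\ge4$ linear inequalities produces at most $p^2/4$ inequalities (Schrijver (1986)). Basu, Martin and Ryan (2015) extend that method to semi-infinite linear systems. For piecewise linear $g_i$, one can project each polyhedral piece of $S$ separately, or eliminate directly on the disjunctions as in Stoian and Giunchiglia (2025). Counting the polyhedral pieces gives a bound that depends on the numbers of terms in the disjunctions, and so says nothing about curved constraints. To our knowledge, neither closure under projection for general concave $g_i$ nor a bound in terms of $p$ and $k$ alone has been given before.

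Our methods are closest to work in discrete geometry. Lawrence and Morris (2009) bound the size of a finite reverse convex set by a topological argument. Keller and Perles (2025) study isolated points and coverings by flats for complements of finite unions of convex sets. Kedad-Sidhoum, Medvedev and Meunier (2023) reduce coverings of a polytope by two or three convex sets to finitely many patterns, each leading to a linear program. Bukh and Jeffs (2022) show that $p$ convex sets in $R^k$ have $\exp(\Theta(p^k\log p))$ intersection patterns, and we borrow one of their constructions. Their count does not give the lower bound in (1.5), because one constraint on $x$ may account for many patterns.

Section 2 eliminates one variable by an elementary argument. Section 3 eliminates several at once, which gives a far better bound than repeating Section 2. Section 4 constructs the examples that complete (1.4) and (1.5). Section 5 treats value functions and convex hulls, and Section 6 works through a small example.

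## 2. Eliminating one variable

A point $x$ lies outside $\operatorname{proj}S$ exactly when the sets $C_i(x)$ cover $R^k$. Our aim is to divide such points into finitely many convex classes. The following lemma deals with unboundedness.

**Lemma 2.1.** *Let $C\subseteq R^n\times R^k$ be open and convex, and let $\ell:R^k\to R$ be concave. If $\ell$ is unbounded above on $C(x)$ for one $x$, then it is unbounded above on $C(x')$ for every $x'\in\operatorname{proj}C$.*

**Proof.** Since $\operatorname{proj}C$ is open, we can write $x'=\lambda x+(1-\lambda)x''$ with $0<\lambda<1$ and $x''\in\operatorname{proj}C$. Fix $y''\in C(x'')$. For each $y\in C(x)$, the point $\lambda y+(1-\lambda)y''$ lies in $C(x')$, and the value of $\ell$ there is at least $\lambda\ell(y)+(1-\lambda)\ell(y'')$. □

Now let $k=1$. Let $I^-$ consist of the indices $i$ for which some interval $C_i(x)$ is unbounded below, and let $I^+$ consist of those for which some $C_i(x)$ is unbounded above.

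**Definition 2.1.** A *chain* is a sequence $\pi=(i_1,\dots,i_r)$ of $r\ge1$ distinct indices such that $i_1$ is its only member in $I^-$ and $i_r$ is its only member in $I^+$. Associated with it is the open convex set

$$D_\pi=\operatorname{proj}C_{i_1}\ \cap\ \bigcap_{t=1}^{r-1}\operatorname{proj}(C_{i_t}\cap C_{i_{t+1}}).\tag{2.1}$$

Let $\kappa_m=\sum_{t=0}^m m!/t!$ denote the number of sequences, possibly empty, of distinct elements of an $m$-element set. Then $\kappa_0=1$ and $\kappa_{m+1}=(m+1)\kappa_m+1\ge2\kappa_m$. For $m\ge1$ we have $\kappa_m=\lfloor e\,m!\rfloor$.

**Theorem 2.1.** *If $k=1$, the complement of $\operatorname{proj}S$ is the union of the sets $D_\pi$ over all chains. For $p\ge4$ there are at most $\kappa_{p-2}$ chains.*

**Proof.** Let $x\in D_\pi$. The intervals $C_{i_t}(x)$ are nonempty, and consecutive ones meet. By Lemma 2.1, the first is unbounded below and the last is unbounded above. Hence they cover $R$.

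Conversely, suppose that the open intervals $C_i(x)$ cover $R$. Since $R$ is connected, so is the intersection graph of the nonempty ones. This graph has a vertex in $I^-$ and a vertex in $I^+$. A shortest path from $I^-$ to $I^+$ is a chain $\pi$ with $x\in D_\pi$.

Put $a=|I^-\setminus I^+|$, $b=|I^+\setminus I^-|$, $c=|I^-\cap I^+|$ and $m=p-a-b-c$. There are $c+ab\kappa_m$ chains. If $ab=0$, this is at most $p$, and $p\le\kappa_{p-2}$ for $p\ge4$. Otherwise,

$$c+ab\kappa_m\le(c+1)ab\,\kappa_m\le2^{a+b+c-2}\kappa_m\le\kappa_{p-2}.\qquad\square$$

**Remark 2.1.** When all the $g_i$ are affine, every nonempty $C_i$ has its index in $I^-\cup I^+$. Only chains of length one or two then contribute, and Theorem 2.1 is the Fourier–Motzkin rule.

## 3. Eliminating several variables

For general $k$, we replace paths by cycles of dimension $k$. Let $J=\{p+1,\dots,p+k+1\}$ and $V=I\cup J$. Index by $J$ the linear forms

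$$\ell_{p+t}(y)=-y_t\quad(1\le t\le k),\qquad \ell_{p+k+1}(y)=y_1+\dots+y_k.$$

These forms sum to zero, and any $k$ of them are linearly independent. For $\sigma\subseteq V$, define

$$E_\sigma=\{x:\ \text{for every }M>0\text{ some }y\in C_{\sigma\cap I}(x)\text{ has }\ell_j(y)>M\text{ for all }j\in\sigma\cap J\}.$$

Then

$$E_\sigma=\emptyset\quad\text{or}\quad E_\sigma=\operatorname{proj}C_{\sigma\cap I}.\tag{3.1}$$

This is immediate if $\sigma\cap J=\emptyset$. Otherwise it follows from Lemma 2.1 with $\ell=\min_{j\in\sigma\cap J}\ell_j$. In particular, $E_\sigma$ is open and convex.

**Definition 3.1.** A *certificate* is a family $Z$ of $(k+1)$-element subsets of $V$, with $J\notin Z$, such that every $k$-element subset of $V$ lies in an even number of members of $Z\cup\{J\}$. We put $D_Z=\bigcap_{\sigma\in Z}E_\sigma$.

In terms of the simplicial boundary operator modulo 2, the condition is $\sum_{\sigma\in Z}\partial\sigma=\partial J$. All homology below is reduced, with coefficients modulo 2.

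The *nerve* of a finite family of sets is the simplicial complex formed by its subfamilies with nonempty intersection. We use the nerve theorem in the following form: the nerve of a finite family of open convex subsets of $R^k$ is homotopy equivalent to their union (Hatcher (2002), Corollary 4G.3).

**Theorem 3.1.** *Let $S$ be given by (1.1). The complement of $\operatorname{proj}S$ is the union of the sets $D_Z$ over all certificates with $|Z|\le\binom{p+k}{k}$. Hence $\operatorname{proj}S$ is reverse convex, and*

$$\varphi(p,k)\le\min\left\{\Big(\frac{e(p+k+1)}{k+1}\Big)^{\binom{p+k}{k}},\ 2^{2^p}\right\}.\tag{3.2}$$

**Proof.** First let $x\in D_Z$, and suppose that $(x,\bar y)\in S$. For $i\in I$, let $\xi_i$ be a supergradient of the concave function $g_i(x,\cdot)$ at $\bar y$. Every $y\in C_i(x)$ then satisfies

$$\xi_i\cdot(y-\bar y)\ge g_i(x,y)-g_i(x,\bar y)>0.$$

For $j\in J$, let $\xi_j$ be the coefficient vector of $\ell_j$. Choose $M>0$ larger than all the $\ell_j(\bar y)$. For each $\sigma\in Z$, the definition of $E_\sigma$ supplies a point $y$ with $\xi_i\cdot(y-\bar y)>0$ for all $i\in\sigma$. Therefore

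$$0\notin\operatorname{conv}\{\xi_i:i\in\sigma\}\qquad(\sigma\in Z).\tag{3.3}$$

Let $K$ be the simplicial complex consisting of the members of $Z$ and their subsets. The cycle $\partial J$ lies in $K$ and is a boundary there. Map $K$ to $R^k$ by sending each vertex $i$ to $\xi_i$ and extending affinely on simplices. By (3.3) the image avoids $0$, so the image of $\partial J$ is a boundary in $R^k\setminus\{0\}$. But $\partial J$ is mapped homeomorphically onto the surface of the simplex $\operatorname{conv}\{\xi_j:j\in J\}$, which has $0$ in its interior. That surface represents the nonzero homology class of $R^k\setminus\{0\}$ in dimension $k-1$. This contradiction shows that $x\notin\operatorname{proj}S$.

Conversely, let $x\notin\operatorname{proj}S$. Consider the open convex sets

$$A_i=C_i(x)\quad(i\in I),\qquad A_j=\{y:\ell_j(y)>M\}\quad(j\in J).$$

The sets $A_j$ shrink as $M$ grows. We may therefore fix $M>0$ so large that $\bigcap_{i\in\sigma}A_i=\emptyset$ for every $\sigma$ with $x\notin E_\sigma$. The family covers $R^k$, so its nerve is contractible. The nerve contains every $k$-element subset of $J$, but not $J$ itself. Hence the cycle $\partial J$ equals $\sum_{\sigma\in Z}\partial\sigma$ for some family $Z$ of $k$-simplices of the nerve. This $Z$ is a certificate, and $x\in D_Z$ by the choice of $M$.

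Take such a $Z$ of least size. The vectors $\partial\sigma$, $\sigma\in Z$, are then linearly independent modulo 2, since a subfamily with zero sum could be deleted. Fix $i_0\in V$. For $i_0\notin\sigma$, the identity $\partial\partial(\sigma\cup\{i_0\})=0$ expresses $\partial\sigma$ through boundaries of $k$-simplices containing $i_0$. There are $r=\binom{p+k}{k}$ such simplices, so $|Z|\le r$.

It remains to count. The set $V$ has $N=\binom{p+k+1}{k+1}$ subsets of size $k+1$. At most $\sum_{t\le r}\binom Nt\le(eN/r)^r$ families have $r$ or fewer members, and $N/r=(p+k+1)/(k+1)$. This gives the first bound. By (3.1), each nonempty $D_Z$ is the intersection of some of the $2^p$ sets $\operatorname{proj}C_B$, which gives the second. □

**Corollary 3.1.** *Reverse convex sets are preserved by finite intersections, finite unions, affine preimages, affine images and Minkowski sums. In particular, their affine images and Minkowski sums are closed. If $S$ is reverse convex and $Y\subseteq R^k$ is convex, then $\{x:(x,y)\in S\text{ for all }y\in Y\}$ is also reverse convex.*

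**Proof.** Intersections and preimages are immediate. For a union of two sets, use the constraints $\min\{g_i,g'_j\}\le0$. Images and sums are projections of systems obtained by adding linear equations. The complement of the last set is the union of the open convex sets $\{x:C_i(x)\cap Y\ne\emptyset\}$. □

**Remark 3.1.** Suppose that each constraint is a finite linear disjunction. Then each $C_i$ is given by finitely many strict linear inequalities, and so is each $D_Z$. Thus the projection of a system of $p$ disjunctions is a system of disjunctions whose number obeys (3.2), regardless of how many terms the original ones have.

## 4. Lower bounds with two remaining variables

Suppose that $N$ points lie outside a set $X$, and that the segment joining any two of them meets $X$. No convex subset of the complement contains two of the points, so $\rho(X)\ge N$. This is the usual visibility bound (see Matoušek and Valtr (1999)). We shall apply it to points on a parabola.

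We first confine $y$ to many segments by means of few constraints. The idea of placing lower-dimensional configurations on separate facets comes from Bukh and Jeffs (2022, Proposition 4). Here we must also exclude every point off the segments. We do so by reflecting alternate copies, a folding device similar to that of Ben-Tal and Nemirovski (2001).

**Lemma 4.1.** *For $k,q\ge1$ there is a set $Y\subseteq R^k$, defined by $2+(k-1)(q+1)$ linear disjunctions, which is the union of $q^{k-1}$ disjoint nondegenerate closed segments. Each segment is the zero set in $Y$ of an affine function that is nonnegative on $Y$.*

**Proof.** For $k=1$, take an interval and the zero function. Suppose that $Y=\{g_j\le0\text{ for all }j\}\subseteq R^k$ has been constructed, each $g_j$ being a minimum of finitely many affine functions. Rescale so that $|y_k|\le1/4$ on $Y$, and let $\Lambda$ be a common Lipschitz constant of the $g_j$.

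Write points of $R^{k+1}$ as $(y',\alpha,\beta)$ with $y'\in R^{k-1}$. For $a=1,\dots,q$, put

$$h_a=\beta-2a\alpha+a^2,\qquad f_a=(-1)^a(\alpha-a).$$

Define $Y^+$ by

$$h_a\ge0\ \text{ for all }a,\qquad \min_a h_a\le0,\qquad G_j:=\min_a\{g_j(y',f_a)+\Lambda h_a\}\le0\ \text{ for all }j.\tag{4.1}$$

These are linear disjunctions, and there are $q+1$ more of them than before.

Consider a point at which all $h_b\ge0$ and $h_a=0$. For each $c$ we have

$$|f_{c+1}-f_c|=|2\alpha-2c-1|=|h_{c+1}-h_c|.$$

The sequence $h_1,\dots,h_q$ is convex and has its minimum at $a$, so it is monotone on each side of $a$. Summing gives $|f_b-f_a|\le h_b$ for all $b$. By the choice of $\Lambda$, it follows that $G_j=g_j(y',f_a)$ at this point.

Next, if $h_a=0$ and $|\alpha-a|\le1/4$, then

$$h_b=(b-a)\big(b-a-2(\alpha-a)\big)\ge\tfrac12\qquad(b\ne a).\tag{4.2}$$

Together these observations show that $Y^+$ is the disjoint union of the $q$ affine copies

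$$Y_a=\{(y',\alpha,\beta):h_a=0,\ (y',f_a)\in Y\}$$

of $Y$. Finally, let the affine function $u$ single out a segment of $Y$ as in the statement. By (4.2) and compactness, $u(y',f_a)+Mh_a$ singles out the corresponding segment of $Y_a$ within $Y^+$ when $M$ is large. □

**Theorem 4.1.** *For $m,q,k\ge1$ there is a set $S\subseteq R^2\times R^k$, defined by $m+3+(k-1)(q+1)$ linear disjunctions, such that*

$$\rho(\operatorname{proj}S)\ge\kappa_m^{\,q^{k-1}}.$$

*For $k=1$, the same conclusion can be obtained with $m+2$ disjunctions.*

**Proof.** Take $Y$ from Lemma 4.1 and put $L=q^{k-1}$. Parametrize its segments affinely as $\gamma_b(\tau)$, $0\le\tau\le m+1$, for $b=1,\dots,L$.

A *block* is a string of length $m+1$ consisting of distinct letters from $\{1,\dots,m\}$, possibly none, followed by zeros. There are $\kappa_m$ blocks. A *word* is a concatenation of $L$ blocks, so there are $\kappa_m^L$ words. If position $s$ of a word is the $i$th place of the $b$th block, put $Q_s=\gamma_b([i-1,i])$. The sets $Q_s$ cover $Y$.

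Let $0<\delta\le1/(2m+1)$. For each word $\omega$ and each letter $j=0,\dots,m$, define

$$t(\omega)=\sum_s\omega_s\delta^s,\qquad x(\omega)=\big(t(\omega),t(\omega)^2\big),$$

$$K_j=\operatorname{conv}\bigcup_{(\omega,s):\ \omega_s=j}\{x(\omega)\}\times Q_s.$$

The $K_j$ are polytopes, and together they cover $\{x(\omega)\}\times Y$ for every $\omega$.

Consider distinct words $\omega,\omega'$. Let $s$ be the first position where they differ, say $\omega_s<\omega'_s$, and let $s$ be the $i$th place of block $b$. Put

$$\theta=\frac1{2(\omega'_s-\omega_s)},\qquad\eta=\frac1{4m},$$

$$\bar x=(1-\theta)x(\omega)+\theta x(\omega'),\qquad\bar y=\gamma_b(i-1+\eta).\tag{4.3}$$

We claim that, for sufficiently small $\delta$, the point $(\bar x,\bar y)$ belongs to no $K_j$. The constants implied by $O(\cdot)$ below depend only on $m$.

Suppose that $(\bar x,\bar y)\in K_j$, and regard the weights of a representing convex combination as probabilities. We obtain a random word $\nu$, a random position $r$ with $\nu_r=j$, and a random point $y\in Q_r$, such that $(x(\nu),y)$ has mean $(\bar x,\bar y)$. The affine function that singles out segment $b$ is nonnegative on $Y$ and vanishes at $\bar y$. Hence $y$ lies on that segment with probability one. Since the segments are disjoint, $r$ lies in block $b$. Writing $y=\gamma_b(\tau)$, we have

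$$\mathbf E\,\tau=i-1+\eta.\tag{4.4}$$

Now rescale $t$ by putting

$$T(\nu)=\delta^{-s}\Big(t(\nu)-\sum_{l<s}\omega_l\delta^l\Big).$$

Let $F$ be the event that $\nu$ differs from $\omega$ before position $s$. Outside $F$ we have $T(\nu)=\nu_s+O(\delta)$. On $F$, the first differing letter dominates all later ones because $m\delta/(1-\delta)\le1/2$, and so $|T(\nu)|\ge1/(2\delta)$.

Both $T$ and $T^2$ are affine functions of $x(\nu)$. Their means can therefore be read from (4.3):

$$\mathbf E\,T=(1-\theta)T(\omega)+\theta T(\omega')=\omega_s+\tfrac12+O(\delta),$$

$$\mathbf E\,T^2=(1-\theta)T(\omega)^2+\theta T(\omega')^2=O(1).$$

On $F$ we have $1\le4\delta^2T^2$ and $|T|\le2\delta T^2$. Thus $\mathbf P(F)=O(\delta^2)$, and $F$ contributes $O(\delta)$ to $\mathbf E\,T$. It follows that

$$\mathbf E\,\nu_s=\omega_s+\tfrac12+O(\delta).\tag{4.5}$$

*Case (i): $j$ occurs among the first $i-1$ places of block $b$ of $\omega$.* Then $j\ne0$, since otherwise $\omega_s=\omega'_s=0$. Outside $F$, the word $\nu$ has $j$ in the same place, and hence nowhere else in that block. So $\tau\le i-1$ outside $F$. This gives $\mathbf E\,\tau\le i-1+O(\delta^2)$, which contradicts (4.4) for small $\delta$.

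*Case (ii): $j$ does not occur in those places.* Outside $F$ we now have $\tau\ge i-1$, and moreover $\tau\ge i$ whenever $\nu_s\ne j$. Since $\tau\ge0$ always, (4.4) yields $\mathbf P(\nu_s\ne j)\le\eta+O(\delta^2)$. Consequently

$$|\mathbf E\,\nu_s-j|\le m\eta+O(\delta^2)=\tfrac14+O(\delta^2).$$

As $j$ and $\omega_s$ are integers, this contradicts (4.5) for small $\delta$. The claim is proved.

Fix such a $\delta$. Let $C_j$ be the sum of $K_j$ and an open cube centered at the origin. Choose the cube so small that every $C_j$ avoids the finitely many points (4.3). The complement of $C_j$ is a linear disjunction. Put

$$S=(R^2\times Y)\setminus(C_0\cup\dots\cup C_m).$$

This set has the stated number of constraints. None of the points $x(\omega)$ lies in $\operatorname{proj}S$, while the segment between any two of them contains a point $\bar x\in\operatorname{proj}S$. Hence $\rho(\operatorname{proj}S)\ge\kappa_m^L$.

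Finally, let $k=1$, and take $Y=[0,m+1]$ and $\gamma_1(\tau)=\tau$. The letter $0$ always falls under Case (ii), which used only the inequality $\mathbf E\,\tau\le i-1+\eta$. The claim therefore remains true when $K_0$ is replaced by the closed polyhedron $K_0+\{(0,0,y):y\ge0\}$. Every word ends in $0$, so this polyhedron contains $(x(\omega),y)$ for all $y\ge m+1$. The constraint $y\le m+1$ can then be dropped, leaving $m+2$ constraints. □

**Corollary 4.1.** *Statements (1.4) and (1.5) hold, and $\varphi(3k+2,k)\ge2^{2^k}$ for every $k\ge1$. All the lower bounds are achieved with $n=2$.*

**Proof.** For (1.4), combine Theorem 2.1 with Theorem 4.1 for $k=1$ and $m=p-2$. The upper bound in (1.5) follows from (3.2). For the lower bound, take $m=q=\lfloor(p-2)/k\rfloor-1$. This uses $k(m+1)+2\le p$ constraints and gives $\ln\varphi(p,k)\ge m^{k-1}\ln m!$. The choice $m=q=2$ gives $\varphi(3k+2,k)\ge5^{2^{k-1}}\ge2^{2^k}$. □

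Together with (3.2), the last estimate shows that $\sup_k\varphi(p,k)$ grows doubly exponentially in $p$.

**Remark 4.1.** Two remaining variables are necessary for this growth. If $n=1$, each nonempty $D_Z$ is an intersection of intervals $\operatorname{proj}C_B$ with $|B|\le k+1$. Every component of the complement of $\operatorname{proj}S$ therefore shares its left endpoint with one of these intervals, and $\rho(\operatorname{proj}S)\le\sum_{t=0}^{k+1}\binom pt$.

## 5. Value functions and convex hulls

Fourier–Motzkin elimination shows that the value of a linear program, as a function of its right-hand side, is a maximum of finitely many affine functions where it is finite. Theorem 3.1 has a corresponding consequence. Let $g_0,\dots,g_p$ be finite concave functions on $R^n\times R^k$, and consider

$$v(x)=\inf_y\{g_0(x,y):\ g_i(x,y)\le0,\ i\in I\},\tag{5.1}$$

with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. For $B\subseteq\{0,\dots,p\}$ with $0\in B$, let

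$$u_B(x)=\sup_y\{g_0(x,y):\ g_i(x,y)>0,\ i\in B\setminus\{0\}\}.$$

For $0\notin B$, let $u_B(x)=+\infty$ if the system $g_i(x,y)>0$, $i\in B$, has a solution $y$, and let $u_B(x)=-\infty$ otherwise. Each $u_B$ is the value of a convex problem and is an extended-valued concave function of $x$.

Convex subproblems with reversed constraints were used by Ueing (1972) to generate candidate solutions of a single program. The next result expresses the optimal value by one formula valid for all $x$.

**Theorem 5.1.** *The infimum in (5.1) is attained whenever it is finite. Moreover, there are families $\mathcal B_1,\dots,\mathcal B_N$ of subsets of $\{0,\dots,p\}$, each subset having at most $k+1$ elements, such that*

$$v(x)=\max_{1\le l\le N}\ \min_{B\in\mathcal B_l}u_B(x)\qquad\text{for all }x\in R^n.\tag{5.2}$$

*Here $N$ is at most the right side of (3.2) with $p+1$ in place of $p$. In particular, $v$ is a maximum of finitely many extended-valued concave functions.*

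**Proof.** Add the constraint $g_0(x,y)-t\le0$, and let $X$ be the projection of the resulting set onto the variables $(x,t)$. Then

$$\{t>v(x)\}\subseteq X\subseteq\{t\ge v(x)\}.$$

By Theorem 3.1, $X$ is closed. Hence $X=\{t\ge v(x)\}$, which proves attainment.

For the enlarged system, $\operatorname{proj}C_B=\{(x,t):t<u_B(x)\}$. By (3.1), each nonempty $D_Z$ thus has the form $\{t<\min_{B\in\mathcal B}u_B(x)\}$, where $|B|\le k+1$ for all $B\in\mathcal B$. The union of these sets is $\{t<v(x)\}$, and (5.2) follows. □

**Remark 5.1.** Take $g_0=0$ in the examples of Theorem 4.1. In any representation of $v$ as a maximum of concave functions, each function is positive at no more than one point $x(\omega)$. For fixed $k$, the worst-case number of concave functions needed is therefore also $\exp(\Theta(p^k\log p))$.

We next strengthen Theorem 3.1 of Sen and Sherali (1987). We remove the sign restrictions and describe the convex hull before its closure is taken. Call a set *semilinear* if it is a finite Boolean combination of halfspaces.

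**Theorem 5.2.** *If $X\subseteq R^d$ is reverse convex, then $\operatorname{conv}X$ is semilinear. In particular, its closure is a polyhedron.*

**Proof.** Let the complement of $X$ be $C_1\cup\dots\cup C_p$, with each $C_i$ open and convex. For a positive integer $r$, put

$$W_r=\{(u,\lambda):\lambda\ge1/r,\ u/\lambda\in X\}.$$

The complement of $W_r$ is the union of $\{\lambda<1/r\}$ and the $p$ open convex cones $\{\lambda>0,\ u/\lambda\in C_i\}$. Hence, by Theorem 3.1, the complement of

$$X_r=\Big\{\sum_{t=0}^d u_t:\ (u_t,\lambda_t)\in W_r,\ \sum_{t=0}^d\lambda_t=1\Big\}$$

is a union of convex sets $D_{1r},\dots,D_{Nr}$, with $N$ independent of $r$. The sets $X_r$ increase with $r$. By Carathéodory's theorem, repeating points to make all weights positive, their union is $\operatorname{conv}X$.

Fix a nonprincipal ultrafilter on the positive integers. Let $D_l$ consist of the points $x$ for which $\{r:x\in D_{lr}\}$ belongs to the ultrafilter. Each $D_l$ is convex. A point outside $\operatorname{conv}X$ lies outside every $X_r$, and hence in some $D_l$. A point of $\operatorname{conv}X$ lies in all but finitely many $X_r$, and hence in no $D_l$. So the complement of $\operatorname{conv}X$ is $D_1\cup\dots\cup D_N$.

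For disjoint convex sets $K$ and $D$, some semilinear set contains $K$ and misses $D$. This is trivial if either set is empty. Otherwise, separate them weakly by a hyperplane, take the open halfspace on the side of $K$, and add the set obtained by induction on dimension within the hyperplane. Applying this to $\operatorname{conv}X$ and each $D_l$, and intersecting the results, shows that $\operatorname{conv}X$ is semilinear. Its closure is a convex finite union of polyhedra, and is therefore a polyhedron (Rockafellar (1970), Theorem 19.6). □

## 6. A numerical illustration using a scheduling problem

Suppose that an event must be placed at a time $y\in[0,x_3]$, at least two units away from each of two other events at times $x_1$ and $x_2$. The constraints are

$$-y\le0,\qquad2-|y-x_1|\le0,\qquad2-|y-x_2|\le0,\qquad y-x_3\le0.\tag{6.1}$$

Here $I^-=\{1\}$ and $I^+=\{4\}$. Theorem 2.1 gives five chains.

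| Chain $\pi$ | Excluded set $D_\pi$ | A point of $D_\pi$ |
|---|---|---|
| $(1,4)$ | $x_3<0$ | $(12,12,-1)$ |
| $(1,2,4)$ | $x_1<2,\ x_3<x_1+2$ | $(1,12,2)$ |
| $(1,3,4)$ | $x_2<2,\ x_3<x_2+2$ | $(12,1,2)$ |
| $(1,2,3,4)$ | $x_1<2,\ -4<x_1-x_2<4,\ x_3<x_2+2$ | $(1,4,5)$ |
| $(1,3,2,4)$ | $x_2<2,\ -4<x_1-x_2<4,\ x_3<x_1+2$ | $(4,1,5)$ |

The midpoint of any two listed points belongs to $\operatorname{proj}S$. Indeed, $y=3$ satisfies (6.1) at the midpoint of the second and fourth points and at that of the third and fifth, while $y=0$ does so for the other eight pairs. Thus no description of $\operatorname{proj}S$ has fewer than five reverse convex constraints, in agreement with $\varphi(4,1)=\lfloor2e\rfloor=5$.

The table also displays (5.2) for the earliest admissible time $v(x_1,x_2)$. Each row defines a concave function, equal to that row's upper bound on $x_3$ where its other inequalities hold, and equal to $-\infty$ elsewhere. At $(x_1,x_2)=(1,4)$ the five values are $0,3,-\infty,6,-\infty$, and the earliest admissible time is their maximum, $6$.

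## Conclusion

Auxiliary variables do not enlarge the class of reverse convex sets, but they can shorten a description greatly. A single variable can replace $\lfloor e(p-2)!\rfloor$ constraints by $p\ge4$ constraints, even for a set in the plane, and no larger saving is possible. For a fixed number $k$ of auxiliary variables, we have determined the logarithm of the largest saving up to a constant factor. For $k\ge2$, the gap between the constants $1/k^k$ and $1/k!$ in (1.5) remains open. These results concern the existence and size of descriptions, and we have not addressed how to find a certificate efficiently.
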